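# Signed RACE Attention: A Linear Attention Layer of Optimal Width for the Angular Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

RACE Attention replaces softmax by the sharpened angular kernel $(1-\theta/\pi)^\gamma$ and summarizes the context in a fixed number of buckets. That number, the *width*, sets both the memory and the time per token. We determine its optimal growth rate. For even $\gamma$ we construct a linear attention layer of width $2^{\gamma+o(\gamma)}$ that approximates angular attention on every input, in every dimension and at every context length, with or without a causal mask. Hard-hash RACE needs width $\Omega(4^\gamma)$, as does every sketch with small relative variance. Our exponent is optimal, since every linear attention layer needs width $\Omega(2^\gamma)$ and every memory needs $\Omega(2^\gamma)$ bits. The features must take both signs: nonnegative features need width $2.025^\gamma$. For softmax with query–key norm product at most $\gamma$, the construction has width $e^{1.211\gamma}$, while nonnegative features need $e^{(1.25-o(1))\gamma}$. The main new ingredient is a sketched Blaschke product stored inside each hash bucket.

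## 1 Introduction

A linear attention layer [1] maps queries and keys to vectors in $\mathbb R^m$ and uses their inner products as attention weights. Its running time is linear in the context length, with a slope proportional to $m$. The cost of such a layer therefore comes down to one question: how fast must $m$ grow as attention becomes sharper?

Joshi et al. [2] approach this through the angular kernel of sharpness $\gamma$, which is the collision probability of a hash table with $2^\gamma$ buckets. Their layer averages $L$ softened tables. Their error bound covers the non-causal case and assumes that the average kernel value in each row is bounded below. For orthogonal vectors that value is $2^{-\gamma}$, so a second exponential is hidden in $L$. We show that, with different features, essentially the memory of one table suffices.

**Random features and hashing:** YOSO [3] also estimates the angular kernel by hashing. For softmax there are trigonometric [4], positive [5, 6] and hybrid [7] random features. These are designed to have small variance, and the worst-case variance of unbiased features is exponential in the norms [8]. Section 4 shows that small relative variance forces width $\Omega(4^\gamma)$ for the angular kernel and $\Omega(e^{2\gamma})$ for softmax. We know of no published dimension-free linear attention guarantee below these rates. Opazo [9] proves an exponential lower bound for nonnegative features on a Boolean task.

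**Data-dependent compression:** Coresets and streaming algorithms [10, 11] may inspect the context before deciding what to keep. Our feature maps are drawn in advance, and the state is a plain sum over tokens. For the angular kernel this restriction turns out to cost nothing in the exponent.

**Key Idea:** Attention needs only a small *first* absolute moment of the kernel error. Rare false collisions are then affordable, so many fine hash cells can share a bucket. This alone falls short of the optimum, because collision probabilities obey a Harnack inequality that limits how fast they decay with the angle. A bounded analytic function can decay faster just before one of its zeros. We attach such a function to each cell. Every cell sketches it independently, which also damps the false collisions.

Our contributions are the following.

**I. Optimal width:** Angular attention can be linearized at width $2^{\gamma+o(\gamma)}$, and no smaller exponent is possible (Theorems 1 and 3).

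**II. No density assumption:** The guarantee holds for every row of every input, including under causal masking (Corollary 2).

**III. Signs are necessary:** Signed features beat all nonnegative features by an exponential factor, for both angular and softmax attention (Theorems 1 and 4).

## 2 Background

### 2.1 Sketches and Linear Attention

A *sketch of width $m$* is a random kernel $M(q,k)=\langle\phi(q),\psi(k)\rangle$, where $\phi,\psi$ are measurable random maps into $\mathbb R^m$ drawn independently of the input. It is *nonnegative* if all coordinates of $\phi$ and $\psi$ are nonnegative. Adding sketches adds their widths, and multiplying them multiplies their widths.

For a kernel $\kappa$, the exact and sketched attention outputs are
$$O=\frac{\sum_j\kappa(q,k_j)V_j}{\sum_j\kappa(q,k_j)},\qquad \widehat O^\top=\frac{\phi(q)^\top\sum_j\psi(k_j)V_j^\top}{\phi(q)^\top\sum_j\psi(k_j)}.\tag{1}$$
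The sketch is *$\varepsilon$-accurate* if $\Pr[\|\widehat O-O\|>\varepsilon]\le\varepsilon$ for every query and every finite context with $\|V_j\|\le1$ on which $O$ is defined. An undefined $\widehat O$ counts as a failure.

### 2.2 Hashing on the Sphere

For unit vectors at angle $\theta$ we use three interchangeable coordinates:
$$p=1-\frac\theta\pi,\qquad s=\cos\theta,\qquad x=\tan^2\frac\theta2=\frac{1-s}{1+s}.$$
Both target kernels have the form $\kappa=e^{-\gamma\Lambda(x)}$:
$$\text{angular: }\ \Lambda=-\log p,\qquad\qquad\text{softmax: }\ \Lambda=1-s=\frac{2x}{1+x}.$$

Two vectors lie on the same side of $j$ random hyperplanes with probability $p^j$ [12]. The indicator of this event is an unbiased sketch of $p^j$ of width $2^j$, which we call a *RACE table* [13].

We also use spherical filters [14, 15]. A *cap of slope $a\ge0$* is the random set $\{q:\langle\omega,q\rangle\ge\sqrt{2a\gamma}\}$ with $\omega\sim\mathcal N(0,I_d)$. Plackett's formula for the derivative of a bivariate normal probability in the correlation shows that the cap contains both vectors with probability
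$$P_a(x)=e^{-a\gamma(1+x)}\rho_a(x),\qquad\rho_a(x)=\frac1{2\pi}\int_0^\infty\frac{e^{-a\gamma z}\,dz}{\sqrt{x+z}\,(1+x+z)}\le\frac12.\tag{2}$$
For bounded $a$, and for $x$ in a compact subset of $(0,\infty)$, we have $\rho_a=\Omega(1/\gamma)$ and $|\rho_a^{(j)}|=O_j(\rho_a)$.

## 3 Introducing Signed RACE Attention

> **Algorithm 1: features for the band around $x_0$**
>
> **Input:** slopes $a,b$; sizes $J_a,J_b,R,D$; a function $B$.
>
> 1. Draw $J_b$ outer caps $C_i$ of slope $b$ and $J_a$ inner caps $C'_j$ of slope $a$.
> 2. For each inner cap, draw a uniform bucket $h(j)\in[R]$ and an independent width-$D$ sketch $(\xi_j,\zeta_j)$ of $B$ (Lemma 7).
> 3. Set $Z=\kappa(x_0)/\big(B(x_0)\,J_aP_a(x_0)\,J_bP_b(x_0)\big)$ and return
> $$\phi(q)=Z\,\big(\mathbf 1[q\in C_i]\big)_i\otimes\sum_j\mathbf 1[q\in C'_j]\,e_{h(j)}\otimes\xi_j(q),$$
> $$\psi(k)=\big(\mathbf 1[k\in C_i]\big)_i\otimes\sum_j\mathbf 1[k\in C'_j]\,e_{h(j)}\otimes\zeta_j(k).$$

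### 3.1 Similarities that Decay Faster than Hashing Allows

Algorithm 1 has width $J_bRD$. Its job is to match $\kappa$ near $x_0$ and to stay below $\kappa$ elsewhere, in expected absolute value. Covering a kernel by several hash families in this way follows Charikar and Siminelakis [16]. Sharing buckets is the idea of CountSketch [17].

With $B\equiv1$ and $x_0\le1$, the width has exponent
$$\Lambda(1)-\Lambda(x_0)+2x_0\Lambda'(x_0).\tag{3}$$
The first two terms pay for rejecting unrelated keys. The last pays for the local slope of the kernel. For the angular kernel, (3) exceeds the target $\Lambda(1)=\log2$ over a range of angles.

To lower the last term we take
$$B(x)=\prod_{i=1}^2\Big(\frac{w_i-x}{w_i+x}\Big)^{\lceil n_i\gamma\rceil},\qquad w_1=\tfrac98x_0,\quad w_2=\tfrac32x_0.\tag{4}$$
As a function of $s$ this is a Blaschke product. It is bounded by one on the unit disc, which makes it cheap to sketch, and its zeros make it steep at $x_0$. Suitable multiplicities reduce the last term of (3) by $5.4\%$, which is enough at every angle. Signed polynomial embeddings are also known to outperform hashing in similarity search [18].

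### 3.2 The Final Algorithm

We place $O(\sqrt\gamma)$ evenly spaced band centers in the range of $p$. Interior bands use Algorithm 1. Bands near $p=1$ use ordinary RACE tables, and bands near $p=0$ use the features of $\langle\omega,q+k\rangle^\gamma$. Each band is multiplied by a small sketch of a smooth window, and the results are concatenated. Hybrid random features [7] likewise blend estimators with angle-dependent weights.

**Computational Complexity:** The causal layer maintains the two sums in (1) as prefix sums. For $N$ tokens of dimension $d$, it runs in time $O(Nmd)$ and carries a state of $m(d+1)$ numbers.

### 3.3 Theoretical Analysis

**Theorem 1.** *Fix $\eta\in(0,1)$ and $A>0$. For all sufficiently large even $\gamma$ and every dimension $d$, the angular kernel has a sketch of width $m\le2^{(1+\eta)\gamma}$ such that*
$$\mathbb E\,|M(q,k)-\kappa(q,k)|\le\gamma^{-A}\,\kappa(q,k)\qquad\text{for all unit vectors }q,k.\tag{5}$$
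*For all sufficiently large $\gamma$ and every $d$, the softmax kernel $e^{\gamma\langle q,k\rangle}$ has a sketch of width $m\le e^{1.211\gamma}$ satisfying (5) on the unit ball. In both cases a feature vector can be computed in $O(m+d\,2^{\eta\gamma})$ arithmetic operations.*

**Corollary 2.** *Take any query, any context with $\|V_j\|\le1$, and any mask for which $O$ is defined. Project $\widehat O$ onto the unit ball, and set it to zero when it is undefined. Then $\mathbb E\|\widehat O-O\|\le4\gamma^{-A}$. Without the projection, the sketch is $2\gamma^{-A/2}$-accurate.*

The proofs are in Appendix A. No constant depends on $N$, on $d$, or on a row sum.

**Remark (Odd sharpness):** For odd $\gamma$, multiply the sketch for $\gamma-1$ by the average of $\lceil2^{\eta\gamma}\rceil$ one-bit tables. The extra relative error is $O((2^{\eta\gamma}p)^{-1/2})$, which is negligible except for almost exactly antipodal pairs.

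## 4 Lower Bounds

In this section a width must suffice in every dimension.

**Can any mechanism use less memory?** For the angular kernel, not in the exponent.

**Theorem 3.** *Every $\frac1{10}$-accurate sketch has width $\Omega(2^\gamma)$ for the angular kernel and $\Omega(e^\gamma)$ for softmax. The same bounds hold for the number of bits in any randomized summary of the context that answers each query with this accuracy.*

**Could nonnegative features do as well?** They cannot. The next result covers RACE Attention at every temperature, as well as Performer.

**Theorem 4.** *For either kernel and every $x_0\in(0,1)$, the widths of nonnegative $\frac1{10}$-accurate sketches satisfy*
$$\liminf_{\gamma\to\infty}\frac{\log m}\gamma\ge\Lambda(1)-\Lambda(x_0)+2x_0\Lambda'(x_0).$$
*In particular, $m\ge2.025^\gamma$ for the angular kernel and large $\gamma$, and $m\ge e^{(5/4-o(1))\gamma}$ for softmax.*

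Both theorems are proved in Appendix B.

**Why do the usual estimators stop at $4^\gamma$?** Suppose the context is one key orthogonal to the query. Then $L$ hard RACE tables give a nonzero denominator with probability at most $L2^{-\gamma}$, so the width $L2^\gamma$ must be $\Omega(4^\gamma)$.

More generally, suppose $\mathbb E(M-\kappa)^2\le\kappa^2/4$ for all pairs. On $n$ orthonormal vectors,
$$\mathbb E\operatorname{tr}M\ge n/2,\qquad\mathbb E\|M\|_F^2\le\tfrac94\big(n+n^2e^{-2\gamma\Lambda(1)}\big).$$
Since $(\operatorname{tr}M)^2\le m\|M\|_F^2$, letting $n\to\infty$ gives $m\ge e^{2\gamma\Lambda(1)}/9$.

The table collects the bounds, up to factors $e^{o(\gamma)}$.

| Class of sketch | Angular (even $\gamma$) | Softmax |
|---|---|---|
| Small relative variance | $\ge4^\gamma$ | $\ge e^{2\gamma}$ |
| Nonnegative | $\ge2.025^\gamma$ | $\ge e^{1.25\gamma}$ |
| Unrestricted | $=2^\gamma$ | between $e^\gamma$ and $e^{1.211\gamma}$ |

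## 5 Conclusion

Angular attention can retrieve about $2^\gamma$ separate tokens, and a linear attention layer of essentially that width reproduces it at any context length. Reaching this width requires signed features.

The result is asymptotic, and we claim no speedup at the small values of $\gamma$ used in [2]. Our features are discontinuous, and the guarantee concerns inputs chosen independently of them. For softmax we have not determined the optimal exponent, which lies in $[1,1.211]$.

## References

[1] A. Katharopoulos, A. Vyas, N. Pappas, F. Fleuret. Transformers are RNNs. ICML 2020.

[2] S. Joshi, A. Chowdhury, A. Kanakamedala, E. Singh, E. Tu, A. Shrivastava. RACE Attention. arXiv:2510.04008.

[3] Z. Zeng et al. You only sample (almost) once. ICML 2021.

[4] H. Peng et al. Random feature attention. ICLR 2021.

[5] K. Choromanski et al. Rethinking attention with Performers. ICLR 2021.

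[6] V. Likhosherstov et al. FAVOR#: Sharp attention kernel approximations via new classes of positive random features. arXiv:2302.00787.

[7] K. Choromanski et al. Hybrid random features. ICLR 2022.

[8] Can we linearize Transformers without training? An analysis of random feature approximation for attention maps. arXiv:2612.18631.

[9] V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427.

[10] T. Schröder, L. Mackey. WildCat: Near-linear attention in theory and practice. arXiv:2602.10056.

[11] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205.

[12] M. Charikar. Similarity estimation techniques from rounding algorithms. STOC 2002.

[13] B. Coleman, A. Shrivastava. Sub-linear RACE sketches for approximate kernel density estimation on streaming data. WWW 2020.

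[14] A. Becker, L. Ducas, N. Gama, T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. SODA 2016.

[15] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time–space trade-offs for approximate near neighbors. SODA 2017.

[16] M. Charikar, P. Siminelakis. Multi-resolution hashing for fast pairwise summations. FOCS 2019.

[17] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

[18] G. Valiant. Finding correlations in subquadratic time. J. ACM, 2015.

[19] P. Kar, H. Karnick. Random feature maps for dot product kernels. AISTATS 2012.

[20] R. O'Donnell, Y. Wu, Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). ACM TOCT, 2014.

[21] G. Conforti, L. Tamanini. A formula for the time derivative of the entropic cost and applications. arXiv:1912.10555.

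## Appendix A: Proof of Theorem 1

### A.1 Setup

Fix a small $\eta>0$ and a nondegenerate closed interval $I\subseteq[0,1]$. We consider pairs with $p\in I$. Implicit constants may depend on $\eta$ and $I$, except in expressions $O(\eta)$. They never depend on $d$ or on the band center. Sketches that are multiplied together are drawn independently.

A quantity is *negligible* if it is $O_A(\gamma^{-A})$ for every $A$. A function of $p$ is *tame* if its $j$-th derivative is $O_j(\gamma^{j/2})$ for every $j\ge0$.

**Lemma 5 (Smooth multipliers).** *Let $w$ be a polynomial in $p$ of degree $n$ whose coefficients have absolute sum $W$. It has a sketch of width $2^{n+1}\lceil W^2/\delta^2\rceil$ and expected absolute error at most $\delta$. A tame function on $I$ has a sketch of width $e^{O(\gamma^{3/4})}$ and negligible expected absolute error.*

*Proof.* Estimate each monomial by the average of $\lceil W^2/\delta^2\rceil$ RACE tables. This gives the first claim.

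Jackson's theorem approximates $f$ on $I$ by a polynomial of degree $n$ with uniform error $O_j(n^{-j}\|f^{(j)}\|_\infty)$. For tame $f$ and $n=\lceil\gamma^{3/4}\rceil$ this error is negligible. A polynomial of degree $n$ that is $O(1)$ on $I$ has $W=e^{O(n)}$. Apply the first claim with $\delta=e^{-n}$. ∎

The next lemma reduces the theorem to one band at a time.

**Lemma 6 (Gluing).** *Suppose that for every $t\in I$ there are a sketch $M_t$ of width at most $m$ and a function $K_t$ such that:*

* **(L1)** *$\mathbb E|M_t-K_t|\le\varepsilon\kappa$ on $I$, with $\varepsilon$ negligible;*
* **(L2)** *$|K_t|\le\gamma^{O(1)}\kappa$ on $I$;*
* **(L3)** *$\kappa=r_tK_t$ on $I\cap[t-2\gamma^{-1/2},t+2\gamma^{-1/2}]$, with $r_t$ tame there.*

*Then for large $\gamma$ some sketch of width $me^{O(\gamma^{3/4})}$ satisfies (5) on $I$.*

*Proof.* Take a tame partition of unity $(\chi_t)$ on $I$ with $O(\sqrt\gamma)$ members, each supported within $\gamma^{-1/2}$ of its center $t$. The function $\chi_tr_t$, extended by zero, is tame. Let $W_t$ be its sketch from Lemma 5, and put $M=\sum_tW_tM_t$. Since $\kappa=\sum_t\chi_tr_tK_t$,
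$$\mathbb E|M-\kappa|\le\sum_t\Big(\mathbb E|W_t|\cdot\mathbb E|M_t-K_t|+|K_t|\cdot\mathbb E|W_t-\chi_tr_t|\Big).$$
The right side is a negligible multiple of $\kappa$. ∎

### A.2 Kernel construction on one band

Here $x_0$ ranges over a compact subset of $(0,\infty)$, and all slopes and multiplicities $n_i\ge0$ are bounded.

**Lemma 7 (Sketching a Blaschke product).** *Let $B$ be as in (4) and let $D\le e^{O(\gamma)}$. There are random maps $\xi,\zeta$ into $\mathbb R^D$, computable in time $d\,e^{O(\gamma)}$, such that*
$$\mathbb E|\langle\xi(q),\zeta(k)\rangle-B|=O(\gamma/\sqrt D),\qquad\mathbb E|\langle\xi(q),\zeta'(k)\rangle|=O(\gamma/\sqrt D),$$
*where $\zeta'$ comes from an independent copy.*

*Proof.* With $s_w=(1-w)/(1+w)$ we have
$$\frac{w-x}{w+x}=\frac{s-s_w}{1-s_ws}.$$
Thus $B=\sum_jB_js^j$ is bounded by $1$ on the unit disc, and by $e^{O(\gamma)}$ on a disc of fixed radius $r>1$. Cauchy's estimate gives $|B_j|\le\min(1,e^{O(\gamma)}r^{-j})$. Hence $\sum_j|B_j|=O(\gamma)$, and the terms beyond some degree $O(\gamma)$ have absolute sum at most $D^{-1/2}$.

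For each remaining degree use the features of [19],
$$z_j(q)=T^{-1/2}\Big(\prod_{l\le j}\langle\omega_{il},q\rangle\Big)_{i\le T},$$
with independent standard Gaussian vectors $\omega_{il}$. The product $\langle z_j(q),z_j(k)\rangle$ has mean $s^j$ and variance at most $3^j/T$. Put
$$\Phi=\big(\sqrt{|B_j|}\,z_j(q)\big)_j,\qquad\Psi=\big(\operatorname{sgn}(B_j)\sqrt{|B_j|}\,z_j(k)\big)_j.$$
For a large enough $T=e^{O(\gamma)}$, we have $\mathbb E|\langle\Phi,\Psi\rangle-B|\le2D^{-1/2}$. Also $\mathbb E\|\Phi\|^2=\mathbb E\|\Psi\|^2=O(\gamma)$.

Finally let $\xi=U\Phi$ and $\zeta=U\Psi$, where $U$ has $D$ rows of independent $\mathcal N(0,1/D)$ entries. Given $\Phi$ and $\Psi$, their inner product has mean $\langle\Phi,\Psi\rangle$ and variance at most $2\|\Phi\|^2\|\Psi\|^2/D$. With independent matrices the mean is zero and the same variance bound holds. ∎

Define
$$H(x)=\sum_in_i\log\frac{w_i+x}{|w_i-x|},\qquad c=\Lambda'(x_0)-H'(x_0),$$
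$$\Delta(x)=c(x-x_0)+H(x)-H(x_0)-\big(\Lambda(x)-\Lambda(x_0)\big),$$
$$G(v)=\sup_{x\ge0}\big[\Lambda(x)-\Lambda(x_0)-v(x-x_0)\big].$$
By construction $\Delta(x_0)=\Delta'(x_0)=0$. Call the multiplicities *admissible* if $\Delta\ge0$ and, for each $\delta>0$, $\Delta$ is bounded away from zero on $[x_0+\delta,\infty)$, uniformly in $x_0$.

**Lemma 8 (One band).** *Let $\Lambda$ be smooth and concave, let the multiplicities be admissible, and let $0<b\le c$ with $G(b)$ bounded. With suitable sizes, Algorithm 1 satisfies (L1)–(L3) at the center corresponding to $x_0$. Its width is $O(\gamma)\,e^{\gamma(\mathrm{cost}+4\eta)}$, where*
$$\mathrm{cost}=b(1-x_0)+G(b)+2cx_0+2H(x_0)+G(c).$$

*Proof.* Concavity and $b\le c\le\Lambda'(x_0)$ give $G(b)\ge G(c)\ge0$. Take $a=c-b$ and
$$J_a=\Big\lceil\frac{e^{\eta\gamma}}{P_a(x_0)}\Big\rceil,\qquad J_b=\Big\lceil\frac{e^{\eta\gamma}}{P_b(x_0)}\Big\rceil,$$
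$$D=\big\lceil e^{2\gamma(H(x_0)+G(c)+\eta)}\big\rceil,\qquad R=\big\lceil e^{\gamma(2ax_0+G(b)-G(c)+\eta)}\big\rceil.$$
The bound on the width $J_bRD$ follows from (2). Put
$$K(x)=\kappa(x_0)\,\frac{B(x)P_a(x)P_b(x)}{B(x_0)P_a(x_0)P_b(x_0)}.$$
Write $\lesssim$ for inequality up to a factor $\gamma^{O(1)}$. We have $|B|\le e^{-\gamma H}$ and $B(x_0)=\Omega(e^{-\gamma H(x_0)})$. Therefore
$$|K|\lesssim e^{-\gamma\Delta}\kappa,\tag{6}$$
which proves (L2).

Near $x_0$, the ratio $\kappa/K$ equals $e^{\gamma\Delta}$ times a factor with bounded derivatives of each order. That factor comes from $\rho_a$, $\rho_b$ and the ceilings in (4). Since $\Delta$ has a double zero at $x_0$, (L3) follows.

For (L1), let $X$ and $Y$ count the outer and inner caps that contain both $q$ and $k$. They are independent binomial variables, and
$$M=ZX\,(BY+N_1+N_2).$$
Here $N_1$ sums the sketching errors $\langle\xi_j(q),\zeta_j(k)\rangle-B$ over the common inner caps. The term $N_2$ sums $\langle\xi_j(q),\zeta_{j'}(k)\rangle$ over $j\ne j'$ with $q\in C_j'$, $k\in C'_{j'}$ and $h(j)=h(j')$.

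*Sketching error.* By Lemma 7 and the definition of $G(c)$,
$$\mathbb E|ZXN_1|\lesssim\kappa(x_0)\,e^{-\gamma c(x-x_0)}\,\frac{e^{\gamma H(x_0)}}{\sqrt D}\le e^{-\eta\gamma}\kappa(x).$$

*False collisions.* Lemma 7 gives $\mathbb E|N_2|\lesssim J_a^2P_a(0)^2/(R\sqrt D)$. By (2), $J_aP_a(0)^2/P_a(x_0)\lesssim e^{\gamma(2ax_0+\eta)}$. Hence
$$\mathbb E|ZXN_2|\lesssim\kappa(x_0)\,e^{-\gamma(b(x-x_0)+G(b)+\eta)}\le e^{-\eta\gamma}\kappa(x).$$

*Counting error.* Since $K=ZB\,\mathbb EX\,\mathbb EY$,
$$\mathbb E|ZBXY-K|\le|K|\min\big\{2,\ (\mathbb EX)^{-1/2}+(\mathbb EY)^{-1/2}\big\}.$$
Fix $\delta>0$ with $c\delta\le\eta/2$ for all $x_0$. If $x\le x_0+\delta$, both expected counts are $\Omega(e^{\eta\gamma/2})$. If $x>x_0+\delta$, then $|K|/\kappa$ is exponentially small by (6) and admissibility. In either case the error is a negligible multiple of $\kappa$.

Finally, at $x=\infty$ we have $X=0$ and $M=K=0$. ∎

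### A.3 Placing the zeros

One numerical configuration, rescaled, serves all bands.

**Lemma 9 (Gain from two zeros).** *Let $\Lambda$ be one of our two profiles, and suppose $\Lambda''<0$. Let $x_0\le1$, and let $\lambda\in[0,1]$ be either zero or bounded away from zero. Suppose that*
$$\Lambda'(x_0z)\le z^{-0.45\lambda}\Lambda'(x_0)\ \text{ for }z\ge1,\qquad(1-0.131\lambda)\Lambda'(x_0)\ge\Lambda'(1).\tag{7}$$
*Then there are admissible multiplicities for which $b=\Lambda'(1)$ gives*
$$\mathrm{cost}\le\Lambda(1)-\Lambda(x_0)+2x_0\Lambda'(x_0)\,(1-0.054\lambda).$$
*For $x_0\ge1$, the choice $n_i=0$ and $b=c$ is admissible and has cost $(1+x_0)\Lambda'(x_0)$.*

*Proof.* When $n_i=0$, admissibility follows from strict concavity, and $G(c)=0$. This proves the last statement. For $b=\Lambda'(1)$ the supremum defining $G(b)$ is attained at $x=1$, so
$$b(1-x_0)+G(b)=\Lambda(1)-\Lambda(x_0).$$
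This settles $\lambda=0$.

For $\lambda>0$, define
$$H_*(z)=0.008\log\frac{z+9/8}{|z-9/8|}+0.026\log\frac{z+3/2}{|z-3/2|}.$$
Then $H_*(1)=0.06451\ldots$ and $\sigma:=H_*'(1)=0.13016\ldots$. Put
$$\Delta_*(z)=(1-\sigma)(z-1)+H_*(z)-H_*(1)-\frac{z^{0.55}-1}{0.55}.$$
The function $\log\frac{z+w}{|z-w|}$ has second derivative $(z-w)^{-2}-(z+w)^{-2}>0$. So $\Delta_*$ is strictly convex on each of the three intervals below, and it suffices to check one tangent line on each.

| Interval | $z$ | $\Delta_*(z)$ | $\Delta_*'(z)$ |
|---|---|---|---|
| $(0,9/8)$ | $1$ | $0$ | $0$ |
| $(9/8,3/2)$ | $1.235$ | $0.00130\ldots$ | $-0.00127\ldots$ |
| $(3/2,\infty)$ | $1.8$ | $0.01151\ldots$ | $0.01434\ldots$ |

The last two tangent lines exceed $0.0009$ on their intervals. Hence $\Delta_*$ is bounded away from zero outside every neighborhood of $1$. Direct maximization also gives
$$G_*:=\max_z\Big[\frac{z^{0.55}-1}{0.55}-(1-\sigma)(z-1)\Big]=\tfrac9{11}(1-\sigma)^{-11/9}-\tfrac9{11}-\sigma=0.02187\ldots,$$
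and therefore
$$2\sigma-2H_*(1)-G_*>0.108.\tag{8}$$

Let $\mu=x_0\Lambda'(x_0)$ and $(n_1,n_2)=\lambda\mu\,(0.008,0.026)$. Then $H(x_0z)=\lambda\mu H_*(z)$ and $c=(1-\lambda\sigma)\Lambda'(x_0)\ge b$. Integrating (7) and using $z^{-0.45\lambda}\le\lambda z^{-0.45}+1-\lambda$ gives, for $z\ge1$,
$$\Lambda(x_0z)-\Lambda(x_0)\le\mu\Big[\lambda\frac{z^{0.55}-1}{0.55}+(1-\lambda)(z-1)\Big].$$
Thus $\Delta(x_0z)\ge\lambda\mu\Delta_*(z)$ for $z\ge1$. On $[0,x_0]$ the function $\Delta$ is convex with a double zero at $x_0$, so it is nonnegative there. The multiplicities are therefore admissible.

The same display gives $G(c)\le\lambda\mu G_*$, because points $x<x_0$ contribute nothing positive to the supremum. By (8),
$$2cx_0+2H(x_0)+G(c)\le\mu(2-0.108\lambda).\qquad∎$$

### A.4 The angular kernel

Take $I=[0,1]$. We show that every band has width at most $2^\gamma e^{O(\eta)\gamma}$.

**Interior bands, $t\in[\eta,1-\eta]$.** Differentiation gives
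$$2x\Lambda'(x)=\frac{\sin\theta}{\pi-\theta},\qquad-\frac{x\Lambda''(x)}{\Lambda'(x)}=1-\frac12\Big(\cos\theta+\frac{\sin\theta}{\pi-\theta}\Big).$$
The expression in parentheses is at most $1.1$:

* For $\theta\le0.95$, it is at most $\sqrt{1+(\pi-0.95)^{-2}}<1.1$ by Cauchy–Schwarz.
* For $0.95\le\theta\le\pi/2$, it is at most $\cos\theta+\frac2\pi\sin\theta$, which decreases on this range from $1.0995\ldots$.
* For $\theta\ge\pi/2$, it is at most $1$.

Hence $\Lambda''<0$, and the first condition in (7) holds for every $\lambda\le1$.

Now let $\theta$ be the angle at the band center. If $\theta\ge\pi/2$, the cost is $\tan\vartheta/(2\vartheta)$ with $\vartheta=(\pi-\theta)/2\le\pi/4$. This is at most $2/\pi<\log2$.

Otherwise put $y=\theta/\pi<1/2$. Choose $\lambda=1$ for $y\le0.42$ and $\lambda=0$ for $y>0.42$. The second condition in (7) holds because $\Lambda'(1)=1/\pi$, and $\Lambda'(x_0)>0.44$ when $y\le0.42$. By Lemma 9, the cost is at most $\log2$ provided that
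$$-\frac{(1-y)\log(1-y)}y\ge(1-0.054\lambda)\frac{\sin\pi y}{\pi y}.\tag{9}$$
The left side equals $1-\sum_{n\ge1}\frac{y^n}{n(n+1)}$. By comparison with its value at $y=1/2$, it is at least $1-y/2-0.23y^2$. On the right use $\frac{\sin\pi y}{\pi y}\le1-\frac{\pi^2y^2}6+\frac{\pi^4y^4}{120}$.

* For $y\le0.42$ this last bound is at most $1-1.5y^2$. The difference between the two sides of (9) is then at least $0.054-0.5y+1.189y^2$, which is positive because its discriminant is negative.
* For $0.42<y<0.5$ the bound is at most $1-1.44y^2$. The difference is at least $1.21y^2-0.5y>0$.

So (9) holds, and Lemma 8 supplies all interior bands.

**Nearly parallel bands, $t>1-\eta$.** Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $1$ on $[1-2\eta,1]$ and vanishes below $1-3\eta$. Let $\widehat\kappa$ be the average of $\lceil e^{\eta\gamma}(1-3\eta)^{-\gamma}\rceil$ RACE tables with $\gamma$ bits. It is nonnegative and unbiased, and its expected relative error on the support of $\chi$ is at most $e^{-\eta\gamma/2}$.

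Let $W$ sketch $\chi$ as in Lemma 5. Put $M_t=W\widehat\kappa$ and $K_t=\chi\kappa$. Then
$$\mathbb E|M_t-K_t|\le\kappa\,\mathbb E|W-\chi|+\chi\,\mathbb E|\widehat\kappa-\kappa|,$$
which gives (L1). Conditions (L2) and (L3) are immediate.

**Nearly antipodal bands, $t<\eta$.** This is the only place where $\gamma$ must be even. By the binomial theorem, $\langle\omega,q+k\rangle^\gamma$ is a sketch of width $\gamma+1$. It is distributed as $(2\sin\frac{\pi p}2)^\gamma g^\gamma$ with $g\sim\mathcal N(0,1)$.

Put $S=g^\gamma/\mathbb Eg^\gamma\ge0$. Then
$$\mathbb E\big[S\,\mathbf 1(g^2>1.2\gamma)\big]=\Pr[\chi^2_{\gamma+1}>1.2\gamma]=e^{-\Omega(\gamma)}.$$
On the complementary event, $S\le(1.2e)^{\gamma/2}<1.81^\gamma$, because $\mathbb Eg^\gamma\ge(\gamma/e)^{\gamma/2}$. The truncated variable therefore has variance at most $1.81^\gamma$. Averaging $\lceil1.9^\gamma\rceil$ normalized copies sketches $\sin^\gamma\frac{\pi p}2$ with exponentially small expected relative error, for all $p$.

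The function $Q(p)=\log(p/\sin\frac{\pi p}2)$ is smooth and convex on $[0,1]$, with $Q'(0)=0$. Let $\ell=(1+t)Q'(t)=O(\eta)$. Then $Q(p)-\ell\log(1+p)$ is convex and stationary at $t$.

Let $K_t$ be the multiple of $(1+p)^{\lceil\ell\gamma\rceil}\sin^\gamma\frac{\pi p}2$ for which $\kappa/K_t$, extended continuously, equals $1$ at $t$. Convexity gives $K_t\le2\kappa$, and stationarity gives (L3). By Lemma 5, the factor $(1+p)^{\lceil\ell\gamma\rceil}\ge1$ has a sketch of width $e^{O(\eta)\gamma}$ and error $e^{-\eta\gamma}$. Multiplying the two sketches gives (L1).

Lemma 6 now proves (5) at width $2^\gamma e^{O(\eta)\gamma}$.

### A.5 The softmax kernel

For $q,k$ in the unit ball, pass to the unit vectors
$$q'=\Big(\sqrt{1-\eta}\,q,\ \sqrt{1-(1-\eta)\|q\|^2},\ 0\Big),\qquad k'=\Big(\sqrt{1-\eta}\,k,\ 0,\ \sqrt{1-(1-\eta)\|k\|^2}\Big).$$
This replaces $\gamma$ by $\gamma/(1-\eta)$ and confines $p$ to a closed interval $I\subset(0,1)$. Only interior bands are needed.

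For $x_0\ge1$ the cost is $2/(1+x_0)\le1$. Otherwise put $u=\Lambda(x_0)<1$, so that $2x_0\Lambda'(x_0)=u(2-u)$. Bernoulli's inequality gives
$$\frac{\Lambda'(x_0z)}{\Lambda'(x_0)}=\Big(1+\frac u2(z-1)\Big)^{-2}\le z^{-u}\qquad(z\ge1).$$
Also $\Lambda'(1)=1/2$, and $\Lambda'(x_0)\ge25/32$ when $u\le3/4$. Thus (7) holds for the following choices.

| Range of $u$ | $\lambda$ | Bound on the cost |
|---|---|---|
| $(3/4,1)$ | $0$ | $1+u-u^2\le1.1875$ |
| $[0.45,3/4]$ | $1$ | $1+0.892u-0.946u^2<1.2103$ |
| $(0,0.45)$ | $u/0.45$ | $1+u-1.186u^2<1.2108$ |

Lemmas 8 and 6, with $\eta$ small, give width at most $e^{1.211\gamma}$.

### A.6 From kernels to attention

*Proof of Theorem 1.* Only the evaluation time remains. Every sketch above can be evaluated in time $d\,e^{C\gamma}$, where $C$ depends on $\eta$.

Split $\gamma$ into $n$ nearly equal parts, taking them even in the angular case, and multiply independent sketches for the parts. The width bounds multiply to the same bound as before. If each factor has expected relative error $\varepsilon$, the product has expected relative error at most $(1+\varepsilon)^n-1$.

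For a large enough constant $n$, computing the factors takes time $O(d\,2^{\eta\gamma})$, and forming their tensor product takes time $O(m)$. Rescaling $\eta$ and increasing $A$ completes the proof. ∎

*Proof of Corollary 2.* Sum over the unmasked keys, and put
$$\mathcal R=\frac{\sum_j|M(q,k_j)-\kappa(q,k_j)|}{\sum_j\kappa(q,k_j)}.$$
By (5), $\mathbb E\mathcal R\le\gamma^{-A}$. Since $\sum_j\kappa(q,k_j)(V_j-O)=0$,
$$\widehat O-O=\frac{\sum_j\big(M(q,k_j)-\kappa(q,k_j)\big)(V_j-O)}{\sum_jM(q,k_j)}.$$
If $\mathcal R\le1/2$, this has norm at most $4\mathcal R$. Otherwise the error after projection is at most $2\le4\mathcal R$. This proves the first claim, and Markov's inequality for $\mathcal R$ gives the second. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Arbitrary features

*Proof of Theorem 3.* Take $n=\lfloor e^{\gamma\Lambda(1)}/2\rfloor$ orthonormal keys with independent uniform values $V_i\in\{\pm1\}$. The query $k_i$ puts weight at least $2/3$ on key $i$, so an accurate answer has the sign of $V_i$.

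By Markov's inequality and averaging, we can fix the randomness so that, for at least half of all value vectors, at most $n/5$ of the $n$ answers are inaccurate. Record which answers are positive, treating undefined answers as zero. A Hamming ball of radius $n/5$ has at most $2^{0.73n}$ points. So at least $2^{0.27n-1}$ different patterns occur, which proves the bound on bits.

For a sketch, the denominators in (1) do not depend on the values. The answer vector therefore lies in a fixed subspace of dimension at most $m$. If $m\le n$, Sauer's lemma allows at most $(en/m)^m$ patterns. Hence $m=\Omega(n)$. ∎

### B.2 A Harnack inequality for collision probabilities

Let $(X,Y_s)$ be standard Gaussian vectors with coordinatewise correlation $s$, and write $x(s)=(1-s)/(1+s)$. The next lemma plays the role that log-convexity plays in [20]. Its proof uses the conserved energy of a Schrödinger bridge, as do the energy–transport inequalities of [21].

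**Lemma 10.** *For nonnegative $f,g$ of unit Gaussian $L^2$ norm, put $F(s)=\mathbb Ef(X)g(Y_s)$. Then*
$$F(s)\ge F(t)^{x(s)/x(t)}\qquad\text{for }0<s<t<1.$$

*Proof.* By $L^2$ approximation, assume that $f$ and $g$ are smooth, positive, and constant outside a compact set. Since $(\log x)'=-2/(1-s^2)$, it suffices to prove
$$(1-s^2)\,|F'(s)|\le-2F(s)\log F(s).\tag{10}$$
Indeed, (10) makes $-\log F(s)/x(s)$ nondecreasing in $s$.

Let $\mathsf T_\tau$ be the Ornstein–Uhlenbeck semigroup and write $s=e^{-T}$. For $0\le\tau\le T$, put $u=\mathsf T_\tau f$ and $v=\mathsf T_{T-\tau}g$. For every $\tau$,
$$\mathbb E\,uv=F(s),\qquad\mathcal E:=\mathbb E\langle\nabla u,\nabla v\rangle=sF'(s).$$
We may assume $\mathcal E\ne0$. Define
$$\alpha(\tau)=\mathbb E\,\frac{v\|\nabla u\|^2}u,\qquad\beta(\tau)=\mathbb E\,\frac{u\|\nabla v\|^2}v.$$
Integration by parts gives $\frac d{d\tau}\mathbb E[uv\log(v/u)]=\alpha+\beta$. Hence
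$$\int_0^T(\alpha+\beta)\,d\tau=\mathbb E\Big[f\,\mathsf T_Tg\,\log\frac f{\mathsf T_Tg}\Big]+\mathbb E\Big[g\,\mathsf T_Tf\,\log\frac g{\mathsf T_Tf}\Big]\le-2F\log F.$$
The last step is Jensen's inequality for the probability densities $f\,\mathsf T_Tg/F$ and $g\,\mathsf T_Tf/F$.

For the reverse estimate, the identity $\nabla\mathsf T_\delta=e^{-\delta}\mathsf T_\delta\nabla$ and Cauchy–Schwarz give
$$\alpha(\tau+\delta)\le e^{-2\delta}\alpha(\tau),\qquad\beta(\tau+\delta)\ge e^{2\delta}\beta(\tau),\qquad\alpha\beta\ge\mathcal E^2.$$
So $\varphi=\frac12\log(\beta/\alpha)$ increases at rate at least $2$, and $\alpha+\beta\ge2|\mathcal E|\cosh\varphi$. Pairing $\tau$ with $T-\tau$ gives
$$\cosh\varphi(\tau)+\cosh\varphi(T-\tau)\ge2\cosh(T-2\tau).$$
Therefore $\int_0^T(\alpha+\beta)\,d\tau\ge2|\mathcal E|\sinh T=(1-s^2)|F'(s)|$, which proves (10). ∎

### B.3 Nonnegative features

*Proof of Theorem 4.* Fix correlations $0<s<t<1$ with $x(t)=x_0$. Write $\kappa_r$ for the kernel at correlation $r$. Gaussian vectors are normalized before being passed to the kernel or to the features.

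**Step 1: from outputs to weights.** Use the query $X$ and the following context:

* $n$ identical copies of one key $Y_t$, with value $1$;
* for each $r\in\{0,s,t\}$, a further $\lceil n\kappa_t/\kappa_r\rceil$ keys with value $0$, drawn independently from the law of $Y_r$ given $X$.

For large $d$ and all large $n$, the exact output is close to $1/4$ in probability. By accuracy, $\widehat O\ge1/10$ with probability at least $0.8$. Drawing the contexts from common infinite sequences, this event occurs for infinitely many $n$ with probability at least $0.8$. When it does, the strong law of large numbers gives $M(X,Y_t)>0$ and
$$\mathcal Z(X):=\sum_{r\in\{0,s,t\}}\frac{\kappa_t}{\kappa_r}\,\mathbb E\big[M(X,Y_r)\mid X,M\big]\le9M(X,Y_t).$$

Fix a realization of the features for which this has probability at least $0.8$. Replace $\phi$ by $\phi/\mathcal Z$, using zero where $\mathcal Z\in\{0,\infty\}$. The new kernel satisfies
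$$\mathbb EM(X,Y_r)\le\frac{\kappa_r}{\kappa_t}\quad(r=0,s,t),\qquad\Pr\big[\tfrac19\le M(X,Y_t)\le4\big]\ge\tfrac12.\tag{11}$$
The upper limit $4$ comes from Markov's inequality.

**Step 2: one magnitude of feature products.** For $l\in[m]$ and $i\in\mathbb Z$, put
$$A_{l,i}=\{2^i\le\phi_l<2^{i+1}\},\qquad B_{l,i}=\{2^i\le\psi_l<2^{i+1}\}.$$
On the event in (11), the products $\phi_l\psi_l$ that lie in $[1/(18m),4]$ sum to at least $1/18$. They occupy $O(\log2m)$ dyadic scales. So for some integer $\ell$ with $2^\ell\le4$, the function
$$\Gamma(r)=\sum_{l,i}\Pr[X\in A_{l,i},\ Y_r\in B_{l,\ell-i}]$$
satisfies $2^\ell\Gamma(t)\ge1/L$, where $L=O(\log2m)$. By (11), $2^\ell\Gamma(s)\le\kappa_s/\kappa_t$.

Two applications of Cauchy–Schwarz, followed by (11) with $r=0$, give
$$W:=\sum_{l,i}\sqrt{\Pr(A_{l,i})\Pr(B_{l,\ell-i})}\le2^{-\ell/2}\sum_l\sqrt{\mathbb E\phi_l\,\mathbb E\psi_l}\le\sqrt{2^{-\ell}m\,\kappa_0/\kappa_t}.$$

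**Step 3: the slope constraint.** Put $\varrho=x(s)/x_0>1$. Apply Lemma 10 to the normalized indicators of each pair of sets, and average using Jensen's inequality. This gives $\Gamma(s)/W\ge(\Gamma(t)/W)^\varrho$. Consequently
$$4L^2m\,\frac{\kappa_0}{\kappa_t}\ge\Big(\frac W{\Gamma(t)}\Big)^2\ge\Big(\frac{\Gamma(t)}{\Gamma(s)}\Big)^{2/(\varrho-1)}\ge\Big(\frac{\kappa_t}{L\kappa_s}\Big)^{2/(\varrho-1)}.$$
Taking logarithms,
$$\liminf_{\gamma\to\infty}\frac{\log m}\gamma\ge\Lambda(1)-\Lambda(x_0)+2x_0\,\frac{\Lambda(x(s))-\Lambda(x_0)}{x(s)-x_0}.$$
Letting $s\uparrow t$ proves the general bound.

For softmax, $x_0=1/3$ gives $5/4$. For the angular kernel, $\theta=0.81$ gives
$$\log\big(2(1-\theta/\pi)\big)+\frac{\sin\theta}{\pi-\theta}=0.70560\ldots>\log2.025.\qquad∎$$
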